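\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ag}{\mathrm{ag}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Giant}{\mathrm{Big}}
\newcommand{\CQA}{\mathrm{CQA}}
\newcommand{\JOIN}{\mathrm{JOIN}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Zero}{\mathit{Zero}}

\title{\bf The Degree of the Polynomial in Consistent Answering of Ground Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chomicki and Marcinkowski showed that consistent answers to ground
queries under denial constraints can be computed in polynomial time. The
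degree of their polynomial grows with the size $k$ of the query. We
determine, for every fixed set of functional dependencies, whether this
growth can be avoided. The answer depends on a pattern in the
dependencies, called a {\em crossing}, which can be detected in
polynomial time. Without a crossing, every ground query is answered on
$n$ tuples in time $2^{O(k\log k)}n$, after sorting. It also has a plan in
relational algebra with counting whose intermediate results have linear
size. With a crossing, the problem is co-W[1]-complete and, under the
Exponential Time Hypothesis, needs time $n^{\Omega(k/\log k)}$.
Unconditionally, plans that use no order on the constants then need
intermediate results of size $n^{\Omega(k)}$, even with loops. Three
dependencies can form a crossing; two cannot. For general denial
constraints, fixed-parameter tractability is undecidable unless
FPT $=$ W[1].
\end{abstract}

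\section{Introduction}

A database that violates its integrity constraints still has to be
queried. The standard approach \cite{ABC99} considers all its
{\em repairs}, which for us are its maximal consistent subsets. A sentence
is {\em consistently true} if it holds in each of them.

Chomicki and Marcinkowski \cite{CM02} studied the data complexity of this
notion. One of their main positive results concerns {\em ground} queries,
that is, Boolean combinations of facts. For fixed denial constraints and
a fixed ground query, consistent truth is in PTIME
\cite[Theorem~2]{CM02}. They also showed that the query language can
hardly be enlarged: two keys and one existentially quantified atom
already give a co-NP-complete problem.

How large does the polynomial have to be? To find a repair that omits $k$
given facts, their algorithm guesses a reason for the absence of each
one. Under functional dependencies (FDs), it examines up to $n^k$
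combinations in a database of $n$ tuples. The hardness results of
\cite{CM02} do not say whether this is necessary. They are compatible with
every ground query being answerable in linear time.

We study the question for two kinds of computation: arbitrary algorithms,
and {\em plans}, which are programs over relational algebra with counting
that compare constants only for equality. Plans model the rewriting of a
query into SQL. We identify a pattern in a set of FDs, a {\em crossing},
that can be detected in polynomial time. For every fixed set of FDs we
prove the following.
\begin{itemize}
\item If there is no crossing, ground queries of size $k$ are answered in
time $2^{O(k\log k)}n$, once the constants have been numbered. Each of
them also has a loop-free plan whose intermediate results have $O(n)$
tuples (Theorem~\ref{t:easy}).
\item If there is a crossing, the problem is co-W[1]-complete with
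parameter $k$. Under the Exponential Time Hypothesis (ETH), some
disjunctions of $k$ facts need time $n^{\Omega(k/\log k)}$
(Theorem~\ref{t:hard}).
\item If there is a crossing, some disjunctions of $k$ facts force every
plan to compute $n^{\Omega(k)}$ tuples (Theorem~\ref{t:plans}). This
bound uses no complexity assumption. It matches the method of \cite{CM02}
up to a constant factor in the exponent.
\end{itemize}
The first case includes all schemas in Boyce--Codd normal form, with any
number of keys, and all schemas with at most two FDs per relation. The
second includes an ordinary denormalized table with one key and two
further FDs. We also show that no effective criterion of this kind exists
for denial constraints, unless FPT $=$ W[1] (Theorem~\ref{t:undec}).

Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:fd} treats
FDs and Section~\ref{sec:denial} treats denial constraints. Earlier work,
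including the sources of our techniques, is discussed in
Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Basic Notions}\label{sec:basic}

The schema is finite, and all values come from an infinite domain $D$ of
uninterpreted constants. An instance $r$ is a finite set of facts, and
$n=|r|$.

\subsection{Integrity constraints}

A {\em denial constraint} is a sentence
$\forall\bar x.\,\neg[R_1(\bar x_1)\wedge\dots\wedge R_l(\bar x_l)\wedge\varphi]$,
where $\varphi$ is a conjunction of atoms using $=$ and $\neq$. FDs are a
special case.

Consider a relation with attribute set $U$ and a set of FDs over it. We
write $X^+$ for the closure of $X\subseteq U$, and call $X$ {\em closed} if
$X^+=X$. An intersection of closed sets is closed. Let $\ag(t,u)$ be the
set of attributes on which the tuples $t$ and $u$ agree. The two tuples
{\em conflict} if $\ag(t,u)$ is not closed. A set of tuples satisfies the
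FDs iff no two of its members conflict.

\subsection{Repairs and consistent answers}

Fix a finite set $F$ of denial constraints. A {\em repair} of $r$ is a
maximal subset of $r$ that satisfies $F$. A {\em ground query} $\Phi$ is
built from facts and negated facts by $\wedge$ and $\vee$. Its {\em size}
$k$ is the number of occurrences of facts. It is {\em consistently true}
in $r$ if it holds in all repairs of $r$.

\begin{definition}
Let $P$ and $Q$ be sets of facts. A {\em witness} for $(P,Q)$ is a
consistent set $s\supseteq P$ such that $s\cup\{f\}$ is inconsistent for
every $f\in Q$.
\end{definition}

The following observation underlies the algorithm of \cite{CM02}.

\begin{lemma}\label{l:witness}
Let $P,Q\subseteq r$. Some repair of $r$ contains $P$ and is disjoint
from $Q$ iff $r$ contains a witness for $(P,Q)$. If the constraints have
at most $l$ database atoms, the witness can be taken to have at most
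$|P|+(l-1)|Q|$ facts.
\end{lemma}
\begin{proof}
Such a repair is a witness, by maximality. Conversely, a witness extends
to a repair, which cannot meet $Q$. For the bound, keep only $P$ and, for
each $f\in Q$, the other facts of one violation involving $f$.
\end{proof}

A {\em falsifying pair} is a partition $(P,Q)$ of those facts of $\Phi$
that belong to $r$, such that $\Phi$ is false when exactly the facts in
$P$ are true. There are at most $2^k$ such pairs. The query fails to be
consistently true iff $r$ contains a witness for one of them.

\subsection{Computational problems}

For fixed $F$, the problem $\CQA(F)$ takes an instance $r$ and a ground
query $\Phi$, and asks whether $\Phi$ is consistently true in $r$. It is
{\em fixed-parameter tractable} if it can be solved in time $g(k)n^{O(1)}$
for a computable $g$. See \cite{FG06} for the classes FPT and W[1] and for
ETH. Time is measured on a random access machine, with the constants coded
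by integers of magnitude $O(n+k)$. One sort produces such a coding.

A {\em plan} is a finite program with relation variables, whose columns
hold constants or natural numbers. An assignment stores a database
relation, a fixed finite relation, or the result of one of these
operations:
\begin{itemize}
\item union, difference, or projection (columns may be repeated);
\item selection, by a Boolean combination of equalities among columns and
constants and of arbitrary predicates on numeric columns;
\item join, that is, a product followed by a selection, where only the
selected tuples are stored;
\item counting, which projects a relation and appends to each resulting
tuple the number of tuples that project to it.
\end{itemize}
Conditionals and while-loops test whether a relation is empty. A plan
{\em for} $\Phi$ always terminates, and accepts exactly the instances in
which $\Phi$ is consistently true. Its {\em volume} on $r$ is the largest
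number of tuples in a relation that it stores. Every step of a plan
commutes with the permutations of $D$ that fix the constants mentioned in
the plan.

\section{Functional dependencies}\label{sec:fd}

FDs over different relations do not interact, so witnesses can be sought
in each relation separately. We therefore work with one relation, with
attribute set $U$, and put $d=|U|$. A set of FDs over several relations
has a crossing if one of the relations does.

\subsection{Crossings}

\begin{definition}\label{d:crossing}
A {\em crossing} consists of sets $M,N,Z\subseteq U$ and attributes
$A\in M-(N\cup Z)$ and $B\in N-(M\cup Z)$ such that
\begin{enumerate}
\item $M$, $N$, $Z\cap M$ and $Z\cap N$ are closed;
\item $M-\{A\}$, $N-\{B\}$ and $Z$ are not closed.
\end{enumerate}
\end{definition}

\begin{example}\label{e:sale}
Let the relation Sale(Id, Customer, City, Product, Price) have the key Id
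and the FDs Customer $\to$ City and Product $\to$ Price. It has the
crossing
\[M=\{\mathit{Customer},\mathit{City}\},\quad
N=\{\mathit{Product},\mathit{Price}\},\quad Z=\{\mathit{Id}\},\]
with $A=\mathit{City}$ and $B=\mathit{Price}$. Suppose that each of $k$
sales is to be displaced by another version with the same Id. Every
version commits us both to a city for its customer and to a price for its
product. These commitments link the $k$ choices like the edges of a
bipartite graph.
\end{example}

\begin{proposition}\label{p:test}
Whether a given set $F$ of FDs has a crossing can be decided in polynomial
time. There is no crossing if the FDs have at most two different
left-hand sides, or if $F$ is in Boyce--Codd normal form.
\end{proposition}
\begin{proof}
Split $F$ into nontrivial FDs with one attribute on the right. For three
such FDs $X\to A$, $Y\to B$ and $V\to C$, let $V^*$ be the least superset
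of $V$ whose intersections with $X^+$ and $Y^+$ are closed. It is computed
by iterating $V:=V\cup(V\cap X^+)^+\cup(V\cap Y^+)^+$. We claim that a
crossing exists iff some triple satisfies
\[A\notin Y^+,\qquad B\notin X^+,\qquad A,B,C\notin V^*.\]
Such a triple gives the crossing $M=X^+$, $N=Y^+$, $Z=V^*$.

Conversely, take a crossing. Since $M$ is closed and $M-\{A\}$ is not,
there is an FD $X\to A$ with $X^+\subseteq M$. Likewise there is an FD
$Y\to B$ with $Y^+\subseteq N$. Since $Z$ is not closed, there is an FD
$V\to C$ with $V\subseteq Z$ and $C\notin Z$. The set
$Z\cap X^+=(Z\cap M)\cap X^+$ is closed, and so is $Z\cap Y^+$. Hence
$V^*\subseteq Z$, and the triple satisfies the conditions.

In such a triple $X\neq Y$. Also $V\ne X$ and $V\ne Y$, since otherwise
$V^*$ would contain $A$ or $B$. Finally $X^+\neq U$, which violates
Boyce--Codd normal form.
\end{proof}

Thus dropping any one of the three dependencies in Example~\ref{e:sale}
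leaves a set without a crossing.

\subsection{Positive results}

We first turn the search for a witness into the problem of choosing one
tuple from each of at most $k$ lists.

An {\em item} is a pair consisting of an attribute and a constant. We
regard a tuple as a set of $d$ items, and write $\att(p)$ for the set of
attributes occurring in a set $p$ of items. Thus $\ag(t,u)=\att(t\cap u)$.

\begin{definition}
A {\em task} $T$ is a family $(L_i,p_i,Z_i)_{i\in I}$ with
$1\le|I|\le k$. Here $p_i$ is a partial tuple, $L_i$ is a list of tuples
containing $p_i$, and $Z_i\subseteq\att(p_i)$ is not closed. The items of
$t\in L_i$ that lie in $p_i$ are {\em pinned}, and the others are
{\em loose}.

A {\em selection} is a family $(t_i)_{i\in I}$ with $t_i\in L_i$. It is
\begin{itemize}
\item {\em consistent} if $\ag(t_i,t_j)$ is closed for all $i\neq j$;
\item {\em clean} if, in addition, $Z_i\cap\ag(t_i,t_j)$ is closed for
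all $i\neq j$;
\item {\em separated} if no loose item of any $t_i$ belongs to any $p_j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:tasks}
For a falsifying pair $(P,Q)$, either the existence of a witness is
determined by $P$ and $Q$ alone, or one can form $2^{O(k\log k)}$ tasks
with the following properties.
\begin{enumerate}
\item Each list is obtained from $r$ by a selection condition depending
only on $P$ and $Q$.
\item If some task has a consistent selection, then $r$ contains a witness.
\item If $r$ contains a witness, then some task has a clean selection.
\end{enumerate}
\end{lemma}
\begin{proof}
If $P$ is inconsistent, there is no witness. Otherwise let $r_0$ and $Q_0$
consist of the members of $r$ and $Q$ that conflict with no member of $P$.
If $Q_0=\emptyset$, then $P$ is a witness. In the remaining case, a
witness exists iff there is a consistent $s\subseteq r_0$ such that every
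member of $Q_0$ conflicts with a member of $s$.

Form a task for every partition $Q_1,\dots,Q_m$ of $Q_0$, every choice of
$f_i\in Q_i$, and every choice of non-closed sets $Z_i$. Let $p_i$ be the
restriction of $f_i$ to $Z_i$. Let $L_i$ consist of the tuples of $r_0$
that contain $p_i$ and conflict with all members of $Q_i$. Properties 1
and 2 are immediate.

For property 3, take an inclusion-minimal $s=\{t_1,\dots,t_m\}$ as above.
For each $i$, some $f_i\in Q_0$ conflicts with $t_i$ and with no other
member of $s$. Put $Z_i=\ag(f_i,t_i)$, and partition $Q_0$ by assigning
each of its members to a conflicting $t_i$. For $j\ne i$, the set
\[Z_i\cap\ag(t_i,t_j)=\ag(f_i,t_j)\cap\ag(t_i,t_j)\]
is an intersection of closed sets. So $(t_i)$ is a clean selection.
\end{proof}

Let $\mathcal G_T$ be the graph on $I$ in which distinct $i$ and $j$ are
adjacent if $\att(p_i\cap p_j)$ is not closed. An edge means that the
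pinned items force the two tuples to agree somewhere else. The next lemma
is the only place where the absence of crossings is used.

\begin{lemma}\label{l:common}
Suppose that $F$ has no crossing, $|I|\ge2$, and $\mathcal G_T$ is
connected. For every clean separated selection $(t_i)$, some item is a
loose item of all the $t_i$.
\end{lemma}
\begin{proof}
For an edge $e=ij$, put $M_e=\att(p_i\cap p_j)^+$. By consistency, $t_i$
and $t_j$ agree on $M_e$. By separation, an item common to them is either
pinned in both or loose in both. Hence they have the same set $W_e$ of
loose items with attributes in $M_e$, and
$\att(W_e)=M_e-\att(p_i\cap p_j)\neq\emptyset$. We note two facts.
\begin{enumerate}
\item[(a)] If $i$ is an end of $e$, then $Z_i\cap M_e$ is closed. Indeed,
it is the intersection of $Z_i\cap\ag(t_i,t_j)$ with $M_e$.
\item[(b)] If $\emptyset\ne S\subseteq\att(W_e)$, then $M_e-S$ is not
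closed, since its closure is $M_e$.
\end{enumerate}

Choose an edge $e^*$ with $|W_{e^*}|$ minimum, and an item
$\alpha\in W_{e^*}$. Every vertex lies on an edge, so it suffices to show
that $\alpha\in W_e$ for all $e$.

Suppose not. By connectivity there is a sequence of edges from $e^*$ to
some $e'$, with consecutive edges sharing a vertex, in which $e'$ is the
only edge with $\alpha\notin W_{e'}$. Since $|W_{e'}|\geq|W_{e^*}|$, there
is an item $\beta\in W_{e'}-W_{e^*}$. Restart the sequence at its last
edge whose set lacks $\beta$. We obtain $e_0,\dots,e_m$, with $m\geq1$,
such that
\[\alpha\in W_{e_s}\iff s<m,\qquad\qquad \beta\in W_{e_s}\iff s>0.\]
Let $i_s$ be a common vertex of $e_{s-1}$ and $e_s$. Both $\alpha$ and
$\beta$ are loose in $t_{i_s}$. So their attributes $A$ and $B$ are
distinct and lie outside $Z_{i_s}$. Moreover $B\notin M_{e_0}$, because
$\beta$ is loose in $t_{i_1}$ but is not in $W_{e_0}$. Similarly
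$A\notin M_{e_m}$.

Call a sequence $M_0,Y_1,M_1,\dots,Y_m,M_m$ of attribute sets, with
$m\geq1$, a {\em bridge} if
\begin{itemize}
\item every $M_s$ is closed and no $M_s-\{A,B\}$ is closed;
\item no $Y_s$ is closed or contains $A$ or $B$;
\item $Y_s\cap M_{s-1}$ and $Y_s\cap M_s$ are closed for all $s\ge1$;
\item $B\notin M_0$ and $A\notin M_m$.
\end{itemize}
By (a) and (b), the sets $M_{e_s}$ and $Z_{i_s}$ form a bridge. Take a
shortest bridge, and suppose that it has $m\geq2$. Put $Y=M_1-\{A,B\}$.
\begin{itemize}
\item If $Y\cap M_0$ is not closed, then
$M_0\cap M_1,Y_2,M_2,\dots,Y_m,M_m$ is a bridge.
\item If $Y\cap M_m$ is not closed, then $M_0,Y_1,M_1\cap M_m$ is a bridge.
\item If both are closed, then $M_0,Y,M_m$ is a bridge.
\end{itemize}
Each of these is shorter, so $m=1$. The first and last conditions on a
bridge now give $A\in M_0$ and $B\in M_1$. Hence $M_0,M_1,Y_1,A,B$ is a
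crossing, a contradiction.
\end{proof}

The algorithm will partition the lists by a common item when
$\mathcal G_T$ is connected, and split the task otherwise. A plan cannot
pick an arbitrary tuple, so the algorithm returns the following object
in place of a selection.

\begin{definition}
A set $K$ of items is a {\em certificate} for $T$ if, for every set $Y$
of at most $d(k-|I|)$ items disjoint from $K$, some consistent selection
of $T$ uses no item of $Y$.
\end{definition}

Taking $Y=\emptyset$, we see that a task with a certificate has a
consistent selection.

A {\em merge} of a nonempty indexed family of sets of items is a set $K$
with this property: every set of at most $dk$ items disjoint from $K$ is
disjoint from some member of the family. A merge of certificates for $T$
is a certificate for $T$. We use two ways of merging.
\begin{itemize}
\item {\em By choice:} take any member of the family.
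\item {\em By frequency:} take the items that occur in at least a fraction
$1/(dk+1)$ of the members. No $dk$ other items can meet all the members,
so this is a merge. If the members have at most $c$ items, the merge has
at most $c(dk+1)$.
\end{itemize}

If the attribute of an item $\alpha$ is not in $\att(p_i)$, let
$T[i,\alpha]$ be the task obtained by adding $\alpha$ to $p_i$ and
removing from $L_i$ the tuples without $\alpha$. Let $T[\alpha]$ be the
result of doing this for all $i$. Let $T|J$ be the restriction of $T$ to
the indices in $J$. The procedure $\Solve(T)$ is as follows.

\begin{enumerate}
\item If some list is empty, fail. If $|I|=1$, return a merge of the
tuples in the only list.
\item Put $\Pi=\bigcup_i p_i$. Call $\Solve(T[i,\alpha])$ for all $i\in I$
and $\alpha\in\Pi$ for which this task is defined. Let $T'$ be $T$ without
the tuples that have a loose item in $\Pi$.
\item If $\mathcal G_T$ is connected, call $\Solve(T'[\alpha])$ for every
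item $\alpha$ that is loose in some tuple of each list of $T'$.
\item Otherwise, let $J$ be the component of the least index, and
$J'=I-J$. Compute $K=\Solve(T'|J)$. If this succeeds, then:
\begin{enumerate}
\item call $\Solve(T'[i,\alpha])$ for all $i\in J'$ and $\alpha\in K$ for
which this task is defined;
\item compute $K'=\Solve(T'')$, where $T''$ is $T'|J'$ without the tuples
that have a loose item in $K$.
\end{enumerate}
\item The {\em candidates} are the results of the successful calls in
steps 2, 3 and 4(a), together with $K\cup K'$ if 4(b) succeeded. Return a
merge of the candidates, or fail if there are none.
\end{enumerate}

Every recursive call decreases $\sum_{i\in I}(1+d-|p_i|)$. So the
recursion has depth at most $(d+1)k$.

\begin{lemma}\label{l:solve}
Every set returned by $\Solve(T)$ is a certificate for $T$. If $F$ has no
crossing and $T$ has a clean selection, then $\Solve(T)$ does not fail.
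\end{lemma}
\begin{proof}
Both claims are proved by induction on the recursion, and both are clear
when the procedure stops in step 1.

For the first claim, it suffices to show that each candidate is a
certificate for $T$. Pinning keeps $I$ and shrinks the lists, so only
$K\cup K'$ needs an argument. Let $Y$ be disjoint from $K\cup K'$, with
$|Y|\leq d(k-|I|)$. Choose a consistent selection $(v_j)_{j\in J'}$ of
$T''$ that avoids $Y$. It has at most $d|J'|$ loose items, all outside
$K$. Together with $Y$, they number at most $d(k-|J|)$. So some consistent
selection $(u_i)_{i\in J}$ of $T'|J$ avoids both them and $Y$.

An item common to $u_i$ and $v_j$ is not loose in $v_j$, so it lies in
$p_j\subseteq\Pi$. By the definition of $T'$, it also lies in $p_i$. Thus
$\ag(u_i,v_j)=\att(p_i\cap p_j)$, which is closed because $i$ and $j$ are
not adjacent. The two selections together are consistent and avoid $Y$.

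For the second claim, let $(t_i)$ be clean. It stays clean under
restriction and under pinning of its own items. If it is not separated,
it survives in a call of step 2. Otherwise it is a selection of $T'$. If
$\mathcal G_T$ is connected, it survives in a call of step 3, by
Lemma~\ref{l:common}. If not, $\Solve(T'|J)$ succeeds. Then either some
$t_i$ with $i\in J'$ has a loose item in $K$, and a call in 4(a) succeeds,
or $(t_i)_{i\in J'}$ is a selection of $T''$, and 4(b) succeeds.
\end{proof}

\begin{theorem}\label{t:easy}
Let $F$ be a fixed set of FDs without a crossing. Then $\CQA(F)$ can be
solved in time $2^{O(k\log k)}n$. Moreover, every ground query has a
loop-free plan of volume $O(n)$, where the constant depends on the query.
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:witness}, \ref{l:tasks} and~\ref{l:solve}, it suffices to
run $\Solve$ on $2^{O(k\log k)}$ tasks, each of total list length at most
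$kn$.

Suppose that all returned sets have at most $\kappa$ items. Consider a
call of total list length $\ell$. Outside step 3 it makes at most
$dk^2+k\kappa+2$ calls, each of length at most $\ell$. The calls in step 3
have nonempty lists, and their lengths add up to at most $d\ell$. So the
number of calls in the whole recursion, and the sum of their lengths, are
at most
\begin{equation}\label{eq:size}
(dk^2+k\kappa+d+2)^{O(dk)}\,n.
\end{equation}

{\em Running time.} Merge by choice. By induction, a returned set has at
most $d|I|$ items, so $\kappa=dk$. A call takes time $k^{O(1)}(\ell+1)$,
not counting its subcalls. In step 3 the tuples are distributed into
buckets using one global array indexed by items, whose used entries are
cleared before the subcalls. The bound follows from (\ref{eq:size}).

{\em The plan.} Fix the query, and merge by frequency. The size of the
returned sets grows by a factor of at most $2(dk+1)$ per level. So
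$\kappa$ is independent of $n$, and (\ref{eq:size}) is $O(n)$.

The plan tests which facts of the query are present, and obtains the
initial lists by selections. The {\em shape} of a call records its initial
task and, for each call on the way to it, the step, the set $J$, the
pinned index and the pinned attribute, where applicable. It omits the
pinned constants. There are finitely many shapes, independently of $r$.
A call of a given shape is identified by the tuple of omitted constants.

The plan handles all calls of one shape together, visiting the shapes in
the order prescribed by the procedure. For each shape it stores the
identifiers of the calls and of the successful calls. It also stores the
pairs (identifier, tuple of $L_i$) for each $i$, and the pairs
(identifier, returned item). These relations are computed as follows.
\begin{itemize}
\item The set $\Pi$ and the graph $\mathcal G_T$ are determined by the
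identifier and the query. So the case distinction is made by selections.
\item The lists in steps 2 and 4(a) are obtained by joining the lists with
$\Pi$ or $K$ on the identifier. Removing tuples takes such a join, a
projection and a difference.
\item In step 3, the column being pinned is appended to the identifier.
Only identifiers that occur in all the lists are kept.
\item A merge counts the candidates of each call, counts those containing
each item, and compares the two numbers.
\end{itemize}
Each relation has boundedly many tuples for each call and for each list
entry of a call. By (\ref{eq:size}), the volume is $O(n)$.
\end{proof}

\subsection{One crossing, arbitrary algorithms}

Let $H$ be a simple bipartite graph. We write each edge as $e=uv$, with
$u$ on the left and $v$ on the right. An input of $\JOIN(H)$ consists of a
binary relation $R_e$ for each edge. A {\em solution} is a map $h$ on the
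vertices such that $(h(u),h(v))\in R_e$ for all edges $e=uv$. The problem
asks whether a solution exists.

\begin{lemma}\label{l:join}
Let $F$ have a crossing. For every $H$ there is a disjunction $\Phi_H$,
with one fact per edge of $H$, such that $\JOIN(H)$ reduces in linear time
to deciding that $\Phi_H$ is not consistently true.
\end{lemma}
\begin{proof}
Let $M,N,Z,A,B$ be a crossing. For an edge $e=uv$, define the tuple
$t_e(x,y)$ by the following table, in which different expressions denote
different constants.
\[
\begin{array}{c|c|c|c|c|c}
M\cap N & M-N-\{A\} & A & N-M-\{B\} & B & U-(M\cup N)\\\hline
0 & u & \langle u,x\rangle & v & \langle v,y\rangle & e
\end{array}
\]
Since $A,B\notin Z$, the restriction of $t_e(x,y)$ to $Z$ depends only on
$e$. Let $f_e$ have these values on $Z$, and a new constant $*_e$
elsewhere. Put $\Phi_H=\bigvee_e f_e$. The instance consists of all the
$f_e$ and all the $t_e(x,y)$ with $(x,y)\in R_e$.

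For $e\neq e'$, the set $\ag(t_e(x,y),t_{e'}(x',y'))$ is
\begin{itemize}
\item $M\cap N$, if the edges are disjoint;
\item $M$ when $x=x'$ and $M-\{A\}$ otherwise, if they share the left end;
\item $N$ when $y=y'$ and $N-\{B\}$ otherwise, if they share the right end.
\end{itemize}
So these tuples conflict iff they give different values to a common
vertex.

The set on which $f_e$ agrees with $f_{e'}$, or with $t_{e'}(x',y')$, is
one of $Z\cap M\cap N$, $Z\cap M$ and $Z\cap N$. All three are closed. On
the other hand, $\ag(f_e,t_e(x,y))=Z$. Hence $f_e$ conflicts exactly with
the tuples $t_e(x,y)$.

By Lemma~\ref{l:witness}, some repair omits all the $f_e$ iff one can
choose a tuple $t_e(x,y)$ for each $e$ without conflicts. This holds iff
there is a solution.
\end{proof}

In the {\em colorful $G$-subgraph} problem, the input is a graph whose
$\nu$ vertices are colored by the vertices of $G$. One must choose a vertex
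of each color so that colors adjacent in $G$ get adjacent vertices. For
cliques $G$, the problem is W[1]-hard with parameter $|G|$ \cite{Pie03}. We
also use a theorem of Marx \cite{Mar10}, as stated in
\cite[Theorem~1.1]{CDNW24}. Under ETH, there are $c>0$ and graphs $G_j$,
with $j$ vertices and maximum degree 3, for which the problem has no
algorithm running in time $O(\nu^{cj/\log j})$.

\begin{theorem}\label{t:hard}
Let $F$ be a set of FDs with a crossing. Then $\CQA(F)$ is
co-W[1]-complete. Under ETH, there is $\varepsilon>0$ such that, for all
sufficiently large $k$, consistent truth of some disjunction of at most
$k$ facts cannot be decided in time $O(n^{\varepsilon k/\log k})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:witness}, failure of consistent truth is expressed by an
existential sentence computable from the query. Evaluating such sentences
is in W[1] \cite{FG06}.

For the lower bounds, we may assume that $G$ has no isolated vertices. Let
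$H$ be its vertex--edge incidence graph. If a vertex $u$ lies on an edge
$g$ of $G$, let $R_{ug}$ contain the pairs $(x,y)$ such that $y$ is an
input edge whose ends have the colors of $g$, and $x$ is its end of color
$u$. This reduces the colorful $G$-subgraph problem to $\JOIN(H)$ with
$O(\nu^2)$ tuples. For $G=G_j$, the graph $H$ has at most $3j$ edges. Both
bounds now follow from Lemma~\ref{l:join}, whose construction is uniform
in $H$.
\end{proof}

\subsection{One crossing, relational plans}

Under FDs, a disjunction of $k$ facts has a plan of volume $O(n^k)$.
Following \cite{CM02}, one joins the sets of tuples that conflict with the
individual facts. We now show that, given a crossing, the exponent must be
linear in $k$. The proof uses the construction of Cai, F\"urer and Immerman
\cite{CFI92} over a large cyclic group.

\begin{theorem}\label{t:plans}
There is $\varepsilon>0$ with the following property. If a set $F$ of FDs
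has a crossing and $k$ is sufficiently large, then there is a disjunction
of at most $k$ facts for which every plan has volume at least
$n^{\varepsilon k}$ on arbitrarily large instances.
\end{theorem}
\begin{proof}
There is $\eta>0$ such that, for every large even $m$, some
3-edge-connected cubic graph $\Gamma=(V,E)$ on $m$ vertices has at least
$\eta|X|$ edges leaving each set $X$ of at most $m/2$ vertices. Almost all
cubic graphs have these properties \cite{Bol88,Bol01}. Take the largest
even $m\leq k/3$. Let $H$ be the incidence graph of $\Gamma$, which has
$3m$ edges, and fix a plan for $\Phi_H$.

{\em The instances.} Orient $\Gamma$, and take an integer $p\geq6m$. For
$z\in\mathbb Z_p^E$, let $\partial z(w)$ be the sum of $z$ over the edges
leaving $w$ minus its sum over the edges entering $w$. This depends only
on the restriction of $z$ to the set $E_w$ of the three edges at $w$. For
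$c\in\mathbb Z_p^V$, consider the input of $\JOIN(H)$ given by
\[R_{wg}=\{(\xi,\xi(g)):\ \xi\in\mathbb Z_p^{E_w},\
\partial\xi(w)=c(w)\}\qquad(g\in E_w).\]
Let $r_c$ be the instance built from it in Lemma~\ref{l:join}. It has
$n=3m(p^2+1)\leq p^3$ facts. The constants $\langle w,\xi\rangle$ and
$\langle g,x\rangle$ do not occur in $\Phi_H$, so we can choose all of them
outside the plan.

Write $r_0$ for the instance with $c=0$, and $r_w$ for the one in which $c$
is 1 at $w$ and 0 elsewhere. Solutions correspond to vectors $z$ with
$\partial z=c$, and $\sum_w\partial z(w)=0$ for every $z$. So the plan
rejects $r_0$ and accepts every $r_w$.

Each $z\in\mathbb Z_p^E$ defines a permutation $\pi_z$ of $D$ by
\[\langle g,x\rangle\mapsto\langle g,x+z(g)\rangle,\qquad
\langle w,\xi\rangle\mapsto\langle w,\xi+z|_{E_w}\rangle,\]
with all other constants fixed. It maps $r_c$ to $r_{c+\partial z}$.

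{\em Supports.} The {\em support} $\supp(t)\subseteq E$ of a tuple $t$ is
the union of $\{g\}$ over its constants $\langle g,x\rangle$ and of $E_w$
over its constants $\langle w,\xi\rangle$. The map $\pi_z$ preserves
supports. It fixes $t$ iff $z$ vanishes on $\supp(t)$.

Call $S\subseteq E$ {\em small} if $|S|<\eta m/2$. Then $\Gamma-S$ has a
component $\Giant(S)$ with more than $m/2$ vertices. Otherwise, counting
the edges that leave its components would give $2|S|\geq\eta m$. If
$S\subseteq S'$ are small, then $\Giant(S')\subseteq\Giant(S)$.

{\em Some support is not small.} Suppose that all the tuples stored in
the runs on $r_0$ and on the $r_w$ have small supports. We show by
induction on the number of steps that these runs execute the same
instructions, and that every relation variable $X$ satisfies
\begin{equation}\label{eq:inv}
t\in X(r_0)\iff t\in X(r_w)
\end{equation}
whenever $\supp(t)$ is small and $w\in\Giant(\supp(t))$.

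A fact in the symmetric difference of $r_0$ and $r_w$ contains a constant
$\langle w,\xi\rangle$. Removing its support isolates $w$. So
(\ref{eq:inv}) holds for the database relations, and it is trivial for
fixed relations. It is clearly preserved by union, difference and
selection. It is preserved by join, because the support of either part of
a tuple is contained in the support of the whole.

Consider projection or counting applied to $X$, and fix $t$ and $w$ as in
(\ref{eq:inv}). It suffices to show that equally many tuples of $X(r_0)$
and of $X(r_w)$ project to $t$. For a small $S\supseteq\supp(t)$, let
$X_S(r)$ be the set of such tuples in $X(r)$ with support exactly $S$.
Choose $w'\in\Giant(S)$. By induction, $X_S(r_0)=X_S(r_{w'})$. Both $w$ and
$w'$ lie in $\Giant(\supp(t))$. Let $z$ be a unit flow from $w$ to $w'$
along a path avoiding $\supp(t)$. Then $\pi_z$ maps $r_{w'}$ to $r_w$ and
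fixes $t$. Therefore $|X_S(r_{w'})|=|X_S(r_w)|$. Summing over $S$ gives
the required equality.

An emptiness test is a projection onto no columns, and
$\Giant(\emptyset)=V$. So each test has the same outcome in all the runs.
This completes the induction. But then the runs give the same answer,
which is a contradiction.

{\em Counting tuples.} Hence, on one of these instances, a stored relation
contains a tuple $t$ whose support $S$ has at least $\eta m/2$ edges. This
relation also contains $\pi_z(t)$ for every $z$ with $\partial z=0$.

Let $\Gamma-S$ have $b$ components. By 3-edge-connectivity,
$b-1\leq2|S|/3$. Some spanning tree of $\Gamma$ uses only $b-1$ edges of
$S$, and so omits at least $|S|/3$ of them. Arbitrary values on the edges
outside a spanning tree extend to a vector $z$ with $\partial z=0$. Vectors
that differ on $S$ give different tuples $\pi_z(t)$. So the relation has at
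least $p^{\eta m/6}\geq n^{\eta m/18}$ tuples. Since $m\geq k/4$ for large
$k$, and $p$ is arbitrarily large, we can take $\varepsilon=\eta/72$.
\end{proof}

\section{Denial constraints}\label{sec:denial}

Theorem~2 of \cite{CM02} covers all denial constraints, so one would like
to extend Proposition~\ref{p:test} to them. We show that this is impossible
unless FPT $=$ W[1]. The idea is to make one of the two commitments in
Example~\ref{e:sale} travel along the computation of a machine.

\subsection{The constraints}

Let $\mathcal M$ be a deterministic two-counter machine with initial state
$q_0$ and halting state $q_h$. No transition leaves $q_h$. Every other state
has either one increment, or one zero test and possibly a decrement of the
same counter. We assume that the first two steps test the two counters for
zero and have no alternative. It is undecidable whether such a machine
reaches $q_h$ from empty counters \cite{Min67}.

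The set $F_{\mathcal M}$ uses the following relations and FDs, with one
relation $C_q$ for each state $q$.
\[
\begin{array}{ll}
\In(o,e,u,x,y) & \text{keys $o$ and $e$;}\quad u\to x\\
\Out(o,e,v,y) & \text{key $o$;}\quad v\to y\\
C_q(o,e,a,b,c,y) & \text{key $o$;}\quad e\,a\,b\to y\\
\Succ(a,a',e,b) & a\to a';\quad a'\to a\\
\Zero(a,e,b) &
\end{array}
\]
Keys are split into nontrivial FDs with one attribute on the right. The
remaining constraints are universally quantified, and each dot in them
stands for a new variable:
\begin{gather}
\neg[\Succ(\cdot,a,\cdot,\cdot)\wedge\Zero(a,\cdot,\cdot)],\label{c:zero}\\
\In(\cdot,e,\cdot,\cdot,y)\wedge C_{q_0}(\cdot,e,\cdot,\cdot,\cdot,y')
\Rightarrow y=y',\label{c:in}\\
\Out(\cdot,e,\cdot,y)\wedge C_{q_h}(\cdot,e,\cdot,\cdot,\cdot,y')
\Rightarrow y=y'.\label{c:out}
\end{gather}
For each transition from $q$ to $q'$ on the first counter, we add
\begin{equation}\label{c:step}
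C_q(\cdot,e,a,b,a',y)\wedge C_{q'}(\cdot,e,a',b,a,y')\wedge\gamma
\Rightarrow y=y'.
\end{equation}
Here $\gamma$ is $\Succ(a,a',e,b)$ for an increment and $\Succ(a',a,e,b)$
for a decrement. For a zero test, $\gamma$ is $\Zero(a,e,b)$ and $a'$ is
the same variable as $a$. For a transition on the second counter, we swap
the third and fourth arguments in both $C$-atoms.

The extra columns ensure the following property.
\begin{quote}
$(\ast)$ A variable that occurs more than once among the database atoms of
a constraint occurs in all of them.
\end{quote}

\subsection{Undecidability}

\begin{lemma}\label{l:halts}
If $\mathcal M$ halts, then $\CQA(F_{\mathcal M})$ is co-W[1]-hard.
\end{lemma}
\begin{proof}
We reduce from $\JOIN(H)$ with parameter $|H|$, which is W[1]-hard by the
proof of Theorem~\ref{t:hard}. Let $Y$ be the set of values in the input.
For every edge $e=uv$, create the following groups of facts, each group
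with its own constant $o$:
\begin{itemize}
\item the facts $\In(o,e,u,x,y)$ with $(x,y)\in R_e$;
\item the facts $\Out(o,e,v,y)$ with $y\in Y$;
\item two groups for each step of the halting run. They instantiate the
two $C$-atoms of (\ref{c:step}) with $e$ and the counter values of that
step, while the last argument ranges over $Y$.
\end{itemize}
Let $P$ consist of the corresponding instances of $\gamma$, for all edges
and steps. For each group, even an empty one, create a dummy fact with the
same relation and the same $o$, and with distinct new constants elsewhere.
Let $Q$ be the set of dummies. The database consists of the groups, $P$
and $Q$. The query is $\bigvee_{f\in Q}f\vee\bigvee_{f\in P}\neg f$. Its
size is $O(|H|)$, as $\mathcal M$ is fixed.

A dummy takes part only in key violations with the members of its group.
So a witness for $(P,Q)$ exists iff $P$ together with one fact from each
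group is consistent, for some choice of those facts.

Given such a choice, constraints (\ref{c:in})--(\ref{c:step}) and the FDs
$e\,a\,b\to y$ force all the facts chosen for one edge to have the same
$y$. The FDs $u\to x$ and $v\to y$ then yield a solution. Conversely, given
a solution $h$, use $x=h(u)$ and $y=h(v)$ in all the groups of $e=uv$. All
the constraints on $x$ and $y$ hold, and so do the keys. The others hold
because $\Succ$ records only pairs $(a,a+1)$ and $\Zero$ records only 0.
\end{proof}

For the converse we use a theorem of Papadimitriou and Yannakakis
\cite{PY99}. A Boolean conjunctive query $\psi$ whose database atoms form
an acyclic hypergraph, with arbitrary additional $\neq$-atoms, can be
evaluated in time $g(|\psi|)n^{O(1)}$ for a computable $g$.

\begin{lemma}\label{l:loops}
If $\mathcal M$ does not halt, then $\CQA(F_{\mathcal M})$ is
fixed-parameter tractable.
\end{lemma}
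\begin{proof}
Fix a query $\Phi$ and a falsifying pair $(P,Q)$. By
Lemma~\ref{l:witness}, we need only look for witnesses with at most $2k$
facts. Enumerate all such witnesses $s$, whether or not they lie in $r$,
up to renaming of the constants outside $\Phi$. Their number is bounded in
terms of $k$. For each $s$ we construct an acyclic query $\psi_s$ with
inequalities. It will hold if $r$ contains a copy of $s$, and only if $r$
contains some witness. The lemma then follows from \cite{PY99}.

{\em The query.} A {\em cell} is a position in a fact of $s$. Whenever
facts of $s$ match the premise of an FD or of
(\ref{c:in})--(\ref{c:step}), {\em link} the two cells equated by the
conclusion. Linked cells hold the same constant, since $s$ is consistent.

The query $\psi_s$ has one atom for each fact of $s$. Cells holding
constants of $\Phi$ keep them. The other cells get variables, and two cells
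get the same variable iff a chain of links connects them. Among these
variables and the constants of $\Phi$, we add an inequality for every two
that stand for different constants. Every copy of $s$ satisfies $\psi_s$.

Let $s'$ be the image of the atoms of $\psi_s$ under a satisfying
assignment. It contains $P$. Cells that are equal in $s'$ are equal in $s$.
So $s'$ satisfies (\ref{c:zero}). Any other premise matched in $s'$ is
also matched in $s$, and the resulting link makes its conclusion true in
$s'$. Thus $s'$ is consistent.

For $f\in Q$, take a violation in $s\cup\{f\}$. It uses $f$. By $(\ast)$,
its repeated variables take values occurring in $f$, and the cells holding
these values are unchanged in $s'$. Its inequality, if any, is preserved
too. So $s'\cup\{f\}$ is inconsistent, and $s'$ is a witness.

{\em No chain of links joins an $\In$-fact to an $\Out$-fact.} In $s$, the
first two columns of $\Succ$ define a partial injection, which we call
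successor. Call the values in the first column of $\Zero$ {\em marked}. By
(\ref{c:zero}), they have no predecessor. Let $\mathcal M$ act on triples
$(q,a,b)$ by using successors, predecessors and marks for increments,
decrements and zero tests. Each triple has at most one next triple, and
those with state $q_h$ have none.

Associate the triple $(q,a,b)$ with the fact $C_q(o,e,a,b,c,y)$. If two
$C$-facts are linked, their triples are equal or one is next after the
other. So the run from one reaches $q_h$ iff the run from the other does.

A shortest chain from an $\In$-fact to an $\Out$-fact has only $C$-facts in
its interior, starting in $C_{q_0}$ and ending in $C_{q_h}$. If it exists,
the run from some $(q_0,a,b)$ therefore reaches $q_h$. Its first two steps
show that $a$ and $b$ are marked. Along the sequence of successors of a
marked value, only the first value is marked, and only the first lacks a
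predecessor. So this run follows the true run of $\mathcal M$ from empty
counters. Then $\mathcal M$ halts, contrary to the assumption.

{\em Acyclicity.} Keys link no distinct cells. Two $\Succ$-facts are linked
iff they agree on both of their first two columns. So the $\Succ$-atoms
fall into groups, and the atoms of a group share the same variables with
each other and none with other atoms. The $\Zero$-atoms share no variables.
Each $C$-atom and each $\Out$-atom shares at most its $y$-variable.

Links between $y$-cells preserve the value of $e$, except for those between
two $\Out$-facts. Since $e$ is a key of $\In$, and no chain leads from
$\In$ to $\Out$, no two $\In$-atoms share their $y$-variable. Hence the
$C$-atoms and $\Out$-atoms can be removed as ears, after which each
$\In$-atom shares at most its $x$-variable. The query is acyclic.
\end{proof}

\begin{theorem}\label{t:undec}
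Unless {\rm FPT $=$ W[1]}, it is undecidable whether $\CQA(F)$ is
fixed-parameter tractable for a given set $F$ of denial constraints. This
holds even for constant-free constraints with at most three database atoms
and at most one inequality.
\end{theorem}
\begin{proof}
The set $F_{\mathcal M}$ has this form and is computable from $\mathcal M$.
If FPT $\neq$ W[1], then by Lemmas~\ref{l:halts} and~\ref{l:loops},
$\CQA(F_{\mathcal M})$ is fixed-parameter tractable iff $\mathcal M$ does
not halt.
\end{proof}

\section{Related work}\label{sec:related}

Consistent answers were introduced in \cite{ABC99}. The algorithm of
\cite{CM02} for ground queries was implemented in the Hippo system
\cite{CMS04} and extended to some classes of universal constraints in
\cite{SC10}. These algorithms are polynomial for each fixed query. Arming,
Pichler and Sallinger \cite{APS16} study combined complexity for whole
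classes of constraints. Hannula \cite{Han26} does so for primary keys and
self-join-free conjunctive queries. Parameterized results are known for the
length of an update sequence \cite{LB07} and for the treewidth of graphs
derived from the instance \cite{HHMM24}. We know of no earlier
classification of fixed constraint sets by the cost of ground queries as
their size grows.

The closest lower bounds come from graph theory. A repair that omits $k$
facts is the complement of a minimal vertex cover of the conflict graph
that contains $k$ given vertices. Casel et al.\ \cite{CFK18} show that this
extension problem is W[1]-complete, even for bipartite graphs, and
fixed-parameter tractable for planar graphs and for bounded degree. For
hypergraphs it is W[3]-complete \cite{BFL22}. These results do not settle
our question. A fixed set of FDs yields only $2^{O(n\log n)}$ conflict
graphs on $n$ vertices, so most bipartite graphs do not arise. On the other
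hand, a single key already yields arbitrarily large cliques.

Sets of FDs have been classified for preferred repair checking
\cite{FKK15}, optimal repairs \cite{LKR20} and repair counting
\cite{LKW21}. Our boundary differs from all three. The set
$\{A\to C,\,B\to C\}$ is hard for each of those problems, and it has no
crossing. The encoding of tuples in Lemma~\ref{l:join} is in the style of
the fact-wise reductions used in those papers.

Several other ingredients have known sources. The iteration in
Proposition~\ref{p:test} is the dependency preservation test of Beeri and
Honeyman \cite{BH81}. Certificates adapt the idea behind representative
families \cite{Mon85}, which is to retain enough information to avoid any
small set. The instances in Theorem~\ref{t:plans} follow \cite{CFI92} and
its version for abelian groups \cite{ABD09}. Deriving size bounds from
supports and orbits is familiar from choiceless computation
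\cite{BGS99,DRR08}.

\section{Conclusions and future work}\label{sec:concl}

For FDs, the polynomial in the ground-query theorem of \cite{CM02} can be
replaced by a linear function when there is no crossing. When there is
one, its degree must grow linearly with the query for plans, and almost
linearly for all algorithms if ETH holds. For denial constraints, the
fixed-parameter tractable cases cannot be recognized effectively unless
FPT $=$ W[1].

Our undecidability proof uses constraints with three atoms, and we do not
know whether binary denial constraints admit an effective classification.
Constraints with order comparisons, which \cite{CM02} allows on numeric
attributes, also remain to be classified. Finally, it would be useful to
know whether the factor $2^{O(k\log k)}$ in Theorem~\ref{t:easy} can be
lowered to $2^{O(k)}$.

\begin{thebibliography}{HHMM24}

\bibitem[ABC99]{ABC99} M.~Arenas, L.~Bertossi, J.~Chomicki. Consistent
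query answers in inconsistent databases. {\em PODS}, 1999.

\bibitem[ABD09]{ABD09} A.~Atserias, A.~Bulatov, A.~Dawar. Affine systems of
equations and counting infinitary logic. {\em Theor. Comput. Sci.} 410, 2009.

\bibitem[APS16]{APS16} S.~Arming, R.~Pichler, E.~Sallinger. Complexity of
repair checking and consistent query answering. {\em ICDT}, 2016.

\bibitem[BFL+22]{BFL22} T.~Bl\"asius, T.~Friedrich, J.~Lischeid, K.~Meeks,
M.~Schirneck. Efficiently enumerating hitting sets of hypergraphs arising
in data profiling. {\em J. Comput. Syst. Sci.} 124, 2022.

\bibitem[BGS99]{BGS99} A.~Blass, Y.~Gurevich, S.~Shelah. Choiceless
polynomial time. {\em Ann. Pure Appl. Logic} 100, 1999.

\bibitem[BH81]{BH81} C.~Beeri, P.~Honeyman. Preserving functional
dependencies. {\em SIAM J. Comput.} 10, 1981.

\bibitem[Bol88]{Bol88} B.~Bollob\'as. The isoperimetric number of random
regular graphs. {\em European J. Combin.} 9, 1988.

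\bibitem[Bol01]{Bol01} B.~Bollob\'as. {\em Random Graphs}, 2nd edition.
Cambridge University Press, 2001.

\bibitem[CDNW24]{CDNW24} R.~Curticapean, S.~D\"oring, D.~Neuen, J.~Wang.
Can you link up with treewidth? arXiv:2410.02606, 2024.

\bibitem[CFI92]{CFI92} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower
bound on the number of variables for graph identification.
{\em Combinatorica} 12, 1992.

\bibitem[CFK+18]{CFK18} K.~Casel, H.~Fernau, M.~Khosravian Ghadikolaei,
J.~Monnot, F.~Sikora. Extension of vertex cover and independent set in some
classes of graphs and generalizations. arXiv:1810.04629, 2018.

\bibitem[CM02]{CM02} J.~Chomicki, J.~Marcinkowski. Minimal-change integrity
maintenance using tuple deletions. arXiv:cs/0212004, 2002. Journal version:
{\em Inf. Comput.} 197, 2005. Theorem numbers refer to the preprint.

\bibitem[CMS04]{CMS04} J.~Chomicki, J.~Marcinkowski, S.~Staworko. Computing
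consistent query answers using conflict hypergraphs. {\em CIKM}, 2004.

\bibitem[DRR08]{DRR08} A.~Dawar, D.~Richerby, B.~Rossman. Choiceless
polynomial time, counting and the Cai--F\"urer--Immerman graphs.
{\em Ann. Pure Appl. Logic} 152, 2008.

\bibitem[FG06]{FG06} J.~Flum, M.~Grohe. {\em Parameterized Complexity
Theory}. Springer, 2006.

\bibitem[FKK15]{FKK15} R.~Fagin, B.~Kimelfeld, P.~Kolaitis. Dichotomies in
the complexity of preferred repairs. {\em PODS}, 2015.

\bibitem[Han26]{Han26} M.~Hannula. Getting to the root: a combined
complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

\bibitem[HHMM24]{HHMM24} T.~Hankala, M.~Hannula, Y.~Mahmood, A.~Meier.
Parameterised complexity of consistent query answering via graph
representations. arXiv:2412.08324, 2024.

\bibitem[LB07]{LB07} A.~Lopatenko, L.~Bertossi. Complexity of consistent
query answering in databases under cardinality-based and incremental repair
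semantics. {\em ICDT}, 2007.

\bibitem[LKR20]{LKR20} E.~Livshits, B.~Kimelfeld, S.~Roy. Computing optimal
repairs for functional dependencies. {\em ACM Trans. Database Syst.} 45, 2020.

\bibitem[LKW21]{LKW21} E.~Livshits, B.~Kimelfeld, J.~Wijsen. Counting subset
repairs with functional dependencies. {\em J. Comput. Syst. Sci.} 117, 2021.

\bibitem[Mar10]{Mar10} D.~Marx. Can you beat treewidth? {\em Theory of
Computing} 6, 2010.

\bibitem[Min67]{Min67} M.~Minsky. {\em Computation: Finite and Infinite
Machines}. Prentice-Hall, 1967.

\bibitem[Mon85]{Mon85} B.~Monien. How to find long paths efficiently.
{\em Ann. Discrete Math.} 25, 1985.

\bibitem[Pie03]{Pie03} K.~Pietrzak. On the parameterized complexity of the
fixed alphabet shortest common supersequence and longest common subsequence
problems. {\em J. Comput. Syst. Sci.} 67, 2003.

\bibitem[PY99]{PY99} C.~Papadimitriou, M.~Yannakakis. On the complexity of
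database queries. {\em J. Comput. Syst. Sci.} 58, 1999.

\bibitem[SC10]{SC10} S.~Staworko, J.~Chomicki. Consistent query answers in
the presence of universal constraints. {\em Inf. Syst.} 35, 2010.

\end{thebibliography}
\end{document}
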